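\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\kasl}{\mbox{ASL$_K$}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Eff}{\mathit{Eff}}
\newcommand{\En}{\mathit{En}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Halt}{\mathit{Halt}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\Wl}{W_{\mathrm{lazy}}}
\newcommand{\arch}{\mathcal{A}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Nat}{\mathbb{N}}

\title{Synthesis of Finite-State Recovery Modules from Alarm Specifications:\\
The Decidable Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fault management in an autonomous system is divided between diagnosers,
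which raise alarms, and recovery modules, which act on them. Bozzano,
Cimatti, Gario and Tonetta gave a language for specifying the alarms, and
left the integration with recovery to future work. The obstacle is that
different modules receive different alarms, and synthesis under
incomparable information is undecidable in general.

We determine exactly which wirings of alarms to modules have a decidable
synthesis problem, for finite plants, $\omega$-regular goals over states and
commands, and finite-state modules with a common clock. Call an alarm
\emph{lazy} if it is permanent and may arrive after any finite delay. Erase
the lazy alarms from the inputs of every module that reads only permanent
alarms. Synthesis is decidable if and only if the remaining input sets are
totally ordered by inclusion. In particular, it is decidable for every wiring
of lazy alarms to any number of modules. It is undecidable for two modules
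that have one private lazy alarm each and share one sensor bit.

We also let the alarms be designed, for a central diagnoser that sees the
commands. Whether finitely many lazy alarms suffice is decidable for one
recovery module, and undecidable for two modules with separate alarms.
\end{abstract}

\section{Introduction}

A spacecraft survives a fault in two stages. A Fault Detection and
Identification (FDI) component infers the fault from the sensors and raises
an alarm. Recovery modules then reconfigure the plant. Bozzano, Cimatti,
Gario and Tonetta~\cite{BCGT15} put the first stage on a formal basis. Their
language \kasl\ relates each alarm to a hidden condition by an exact, bounded
or finite delay, and it can require the alarm to be \emph{maximal}, that is,
raised as soon as the condition is known. In the industrial projects they
report, the two stages were synthesized separately. Their paper closes with
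the task of integrating the two.

An alarm specification is useful if correct recovery can be built on it, and
one would like to decide this automatically. Recovery, however, is often
distributed: a power module is told about the batteries, and an attitude
module about the gyroscopes. Two modules with incomparable inputs form an
\emph{information fork}, and synthesis is undecidable in the presence of a
fork~\cite{PR90,FS05}. If alarms are treated as ordinary signals, only
modules with nested sets of alarms can be synthesized.

The goal of this paper is to find the true boundary. It depends on the
patterns of \kasl, which give three kinds of input.
\begin{itemize}
\item A \emph{recurrent} input can go on and off indefinitely. Exact-delay
  alarms, bounded-delay alarms and sensor bits are of this kind.
\item A \emph{maximal} finite-delay alarm goes on once, at the moment its
  condition is known.
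\item A \emph{lazy} alarm is a finite-delay alarm that is not required to be
  maximal. It goes on once, an arbitrary finite time after its condition is
  known.
\end{itemize}
We assume a finite plant, an $\omega$-regular goal over its states and
commands, and finite-state modules with a common clock. The \emph{effective
inputs} of a module are all its inputs if one of them is recurrent, and only
its maximal alarms otherwise. Our main result, Theorem~\ref{thm-main}, is the
following.
\begin{quote}
\emph{Synthesis is decidable for an architecture if and only if the sets of
effective inputs of its modules are totally ordered by inclusion.}
\end{quote}

The positive direction gives decidable architectures with arbitrarily many
forks, in which the modules need not be able to communicate. A module may
always behave as if a lazy alarm had arrived later. We show that a suitable
postponement leaves a module without recurrent inputs with a bounded amount
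of private information about its lazy alarms. The bound is independent of the
size of the module, and this allows a reduction to hierarchical synthesis.

The negative direction needs a new argument. The classical reduction starts
two modules at offsets chosen by the environment, and modules that can
postpone an alarm avoid those offsets. We show that one shared sensor bit
restores undecidability. Our goal makes a module remember its position among
all the moments at which it could have started. It is allowed to forget only
if those hypothetical copies together display a halting computation.

We then ask whether \emph{some} finite set of permanent alarms, raised by a
central diagnoser that sees the commands, is enough for recovery. For one
module this is decidable. For two modules that read only private permanent
alarms, maximality has opposite effects on the two problems:
\begin{center}
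\begin{tabular}{|l|l|l|}\hline
 & \textbf{Maximal alarms} & \textbf{Lazy alarms}\\ \hline
The alarms are given & undecidable (Lemma~\ref{lem-timed})
  & decidable (Theorem~\ref{thm-ordered})\\ \hline
The alarms are to be designed & decidable (Proposition~\ref{prop-immediate})
  & undecidable (Theorem~\ref{thm-two})\\ \hline
\end{tabular}
\end{center}

Section~\ref{sec-background} recalls the alarm patterns and the known results
that we use. Section~\ref{sec-char} defines architectures and states the
criterion. Sections~\ref{sec-synthesis} and~\ref{sec-undec} prove its two
directions. Section~\ref{sec-interface} treats the design of the alarms.
Section~\ref{sec-related} discusses earlier work, and
Section~\ref{sec-conclusions} lists open questions.

\section{Background}
\label{sec-background}

\subsection{Plants and Goals}

All components take one step at each tick of a common clock. A \emph{plant}
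for $n$ modules is a tuple $P=\langle S,S_0,C,T\rangle$. Here $S$ is a finite
set of states, $S_0\subseteq S$ is the set of initial states, and
$C=C_1\times\dots\times C_n$ is a product of finite nonempty sets of
commands. The relation $T\subseteq S\times C\times S$ gives at least one
successor for each state and command. A \emph{trace} is a sequence
$(s_0,c_0)(s_1,c_1)\cdots$ with $s_0\in S_0$ and $(s_t,c_t,s_{t+1})\in T$ for
all $t$. A \emph{goal} is an $\omega$-regular language over $S\times C$, given
by an automaton. This covers LTL requirements under fairness assumptions.

We use the following standard facts~\cite{Tho97}. The $\omega$-regular
languages are, effectively, those definable in monadic second-order logic
(MSO) and those accepted by deterministic parity automata. Their emptiness is
decidable, and each nonempty one contains an ultimately periodic word.

\subsection{Alarm Patterns}
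\label{sec-patterns}

Let $\beta$ be a condition on the past of the plant. The formula $O\beta$
says that $\beta$ has held at some point, and $K$ denotes the perfect-recall
knowledge of a diagnoser. In the synchronous case, the trace-diagnosable
finite-delay pattern of~\cite{BCGT15} for an alarm $A$ is
\[
G(A\rightarrow O\beta)\ \wedge\
G\bigl((\beta\wedge F\,KO\beta)\rightarrow F A\bigr).
\]
Maximality adds the conjunct $G(KO\beta\rightarrow A)$. We take finite-delay
alarms to be latched, so only their first occurrence matters.

On a given trace, let $e$ be the first step at which $KO\beta$ holds, and let
$\theta$ be the first step at which $A$ holds. Either may be $\infty$. A
correct diagnoser raises $A$ only when $KO\beta$
holds~\cite[Section~4.3]{BCGT15}, so $\theta\ge e$. The second conjunct makes
$\theta$ finite when $e$ is finite, and maximality gives $\theta=e$.
Conversely, the maximal diagnoser followed by a delay of $d$ steps satisfies
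the non-maximal pattern and has $\theta=e+d$. A recovery design that relies
only on the non-maximal pattern must therefore tolerate exactly the finite
delays.

The belief automaton of~\cite[Section~6]{BCGT15} computes $KO\beta$. Once it
is composed with the plant, $KO\beta$ is a set of states closed under
transitions. We assume that this has been done for every alarm. Each alarm
may have its own diagnoser and its own sensors. Since FDI is specified
separately from recovery, knowledge refers to the plant with unconstrained
commands.

\subsection{Hierarchical Synthesis}

In a \emph{distributed game}, an environment chooses a letter of a finite
alphabet at each step. Each process sees a fixed function of that letter. It
then chooses an output from a finite set, depending on all that it has seen
so far. The processes share a winning condition on the sequence of letters
and outputs. The game is \emph{hierarchical} if the processes can be ordered
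so that what each sees determines what its predecessor sees.

\begin{thm}[\cite{PR90,KV01}; see also \cite{BMB18}]
\label{thm-hier}
It is decidable whether the processes have winning strategies in a
hierarchical game with an $\omega$-regular winning condition. If they do,
finite-state winning strategies exist and can be computed.
\end{thm}

\subsection{Regular Graphs}

A regular language $E$ over $\Gamma\times\Gamma$ defines a directed graph on
$\Gamma^+$, whose edges join words of equal length. All our reductions start
from the usual encoding of computations by such graphs.

\begin{lem}
\label{lem-graph}
From a deterministic Turing machine $M$ one can compute an alphabet $\Gamma$,
regular sets $\Init,\Halt\subseteq\Gamma^+$ and an acyclic regular graph $E$
with the following properties.
\begin{enumerate}
\item If $M$ halts on the empty tape, there is an $m$ such that, for every
  large enough $\ell$, some path $z_0\to\dots\to z_{m-1}$ of words of length
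  $\ell$ leads from $\Init$ to $\Halt$.
\item Otherwise no path leads from $\Init$ to $\Halt$, even if edges may be
  followed in both directions.
\end{enumerate}
\end{lem}

\begin{proof}
A word of length $\ell$ has two tracks: a configuration of $M$ on $\ell$ tape
cells, and a binary counter. An edge performs one step of $M$ within the tape
and increments the counter without overflow. The counter makes $E$ acyclic.
The words of $\Init$ hold the initial configuration and counter $0$, and those
of $\Halt$ hold a halting configuration. Property~1 is immediate. Every word
has at most one successor, and the words of $\Halt$ have none. So the set of
words with a directed path to $\Halt$ is closed under edges in both
directions, which gives Property~2.
\end{proof}

\subsection{Running Example}

Two batteries share a bus. Module $i$ controls battery $i$ and receives only
the finite-delay alarm $u_i$, which reports a fault of that battery. A faulty
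battery must eventually be restarted, and a healthy one must not be. A
restart occupies the bus for three steps, and two restarts must not overlap.

Neither module knows whether the other has been alerted, so restarting at
once is unsafe. A solution is to let module~1 begin only at steps congruent
to $0$ modulo $6$, and module~2 only at steps congruent to $3$. The modules
coordinate by discarding information about the arrival times of their alarms.
Section~\ref{sec-synthesis} turns this idea into a complete method.

\section{Formal Characterization}
\label{sec-char}

\subsection{Architectures}

\begin{defi}[Architecture]
An \emph{architecture} $\arch$ consists of a finite set $W$ of \emph{wires}
and of sets $\In_1,\dots,\In_n\subseteq W$, where $n\ge1$. Module $i$ reads
the wires in $\In_i$. Each wire is \emph{recurrent}, \emph{maximal} or
\emph{lazy}. Maximal and lazy wires are called \emph{permanent}, and $\Wl$
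denotes the set of lazy wires.
\end{defi}

\begin{defi}[Instance and Run]
An \emph{instance} for $\arch$ consists of a plant, a goal, and a set
$\En(w)\subseteq S$ of \emph{enabling states} for each wire $w$. If $w$ is
permanent, $\En(w)$ must be closed under transitions.

A \emph{run} is a trace together with sets $v_0,v_1,\ldots\subseteq W$, where
$v_t$ contains the wires that are on at step $t$, subject to two conditions.
\begin{itemize}
\item If $w$ is not lazy, then $w\in v_t$ iff $s_t\in\En(w)$.
\item If $w$ is lazy and the trace never visits $\En(w)$, then $w$ is never
  on. If the trace visits $\En(w)$, there is a \emph{delivery time} $\theta$
  with $s_\theta\in\En(w)$ such that $w\in v_t$ iff $t\ge\theta$.
\end{itemize}
\end{defi}

\begin{defi}[Solution]
A \emph{solution} is a tuple of finite Mealy machines $f_1,\dots,f_n$ such
that the goal contains the trace of every run in which, for all $i$ and $t$,
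the $i$-th component of $c_t$ is $f_i(v_0\cap\In_i,\dots,v_t\cap\In_i)$. The
\emph{synthesis problem} for $\arch$ asks whether a given instance has a
solution.
\end{defi}

Permanent wires behave as the finite-delay alarms of
Section~\ref{sec-patterns}. A recurrent wire is any Boolean variable of the
plant, such as a sensor bit or the output of a given diagnoser for an exact-
or bounded-delay alarm. Conversely, every wire is an \kasl\ alarm for a
condition that its diagnoser observes directly, with exact delay $0$ in the
recurrent case. The plant may record commands in its state, so wires can also
carry messages between modules. Notice that the goal does not mention delivery
times.

\subsection{Effective Inputs}

\begin{defi}[Ordered Architecture]
A module is \emph{closed-loop} if it reads a recurrent wire, and
\emph{open-loop} otherwise. Its set of \emph{effective inputs} is
\[
\Eff_i=\begin{cases}
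\In_i & \text{if module $i$ is closed-loop,}\\
\In_i\setminus\Wl & \text{if module $i$ is open-loop.}
\end{cases}
\]
The architecture is \emph{ordered} if $\Eff_1,\dots,\Eff_n$ are totally
ordered by inclusion.
\end{defi}

\begin{thm}[Criterion]
\label{thm-main}
The synthesis problem for an architecture is decidable if and only if the
architecture is ordered.
\end{thm}

In the running example, the architecture is ordered if at least one of
$u_1,u_2$ is lazy. It is not ordered if both are maximal. Whatever their
kinds, it is not ordered if both modules also read a bus-voltage sensor.

\section{Synthesis for Ordered Architectures}
\label{sec-synthesis}

\subsection{Aligned Deliveries}

An open-loop module with $N$ states may be in any of them at a given step,
depending on when its alarms arrived. We show that the dependence on $N$
disappears if lazy alarms arrive only at multiples of a suitable period. Put
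\[
B=6^{(|W|+2)^2}.
\]
An input sequence of an open-loop module is \emph{$p$-aligned} if no wire
ever goes off, and lazy wires go on only at multiples of $p$.

\begin{lem}
\label{lem-bounded}
Let $f$ be a Mealy machine with at most $N$ states for an open-loop module,
and let $p=N!$. Fix a step $t$ and the values of the module's maximal wires
at all steps before $t$. Over all $p$-aligned inputs with these values, the
pair
\[
\bigl(\text{state of $f$ after $t$ steps},\
\text{set of lazy wires that went on before $t$}\bigr)
\]
takes at most $B$ values.
\end{lem}

\begin{proof}
The $p$-th power of any map on at most $N$ points is idempotent. Hence, for
every input letter $v$ and every $a\ge1$, the words $v^{ap}$ and $v^p$ act in
the same way on the states of $f$.

Let \emph{frame} $j$ consist of the steps $jp,\dots,jp+p-1$, and let
$J=\lfloor t/p\rfloor$. The first $t$ steps form the frames $0,\dots,J-1$ and
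an initial part of frame $J$. For each wire $w$ of the module that goes on
before $t$, let $j(w)$ be the frame in which it does so. For the other wires,
$j(w)$ is undefined. Consider the $|W|+2$ entries $-1$, $J$ and $j(w)$ for
$w\in W$. The \emph{shape} of the input records, for each ordered pair of
entries, their difference truncated to the interval $[-2,2]$, or the fact
that it is undefined. There are at most $B$ shapes, and the shape determines
which wires went on before $t$. It remains to show that it determines the
state.

Call a frame \emph{marked} if its index is $J$ or some $j(w)$. Take two inputs
of the same shape. Their marked frames correspond in order. The same wires go
on in corresponding frames, and the same wires are already on before them. A
lazy wire goes on at the first step of its frame, and a maximal wire goes on
at the offset fixed by the hypothesis. So corresponding marked frames carry
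the same word, where frame $J$ is cut at step $t$.

The stretch of unmarked frames just before a marked frame is empty in both
inputs or nonempty in both. In the second case, it carries a word $v^{ap}$ in
one input and $v^{bp}$ in the other, with the same $v$ and with $a,b\ge1$.
These words act in the same way. Therefore the two inputs lead to the same
state.
\end{proof}

\subsection{Synthesis Algorithm}

We derive a distributed game from the instance. An open-loop module is
replaced by a process that does not see the lazy wires. At each step, this
process announces what the module would do in each of $B$ situations. The
period is unknown, so an additional process chooses the steps at which lazy
wires may go on.

\begin{defi}[Derived Game]
At step $t$ the environment chooses $(s_t,v_t)\in S\times2^W$.
\begin{itemize}
\item Process $0$ sees nothing and outputs a bit. Step $t$ is a \emph{gate}
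  if this bit is $1$.
\item For a closed-loop module $i$, process $i$ sees $v_t\cap\Eff_i$ and
  outputs a command $c^i_t$.
\item For an open-loop module $i$, let $L_i=\In_i\cap\Wl$. Process $i$ sees
  $v_t\cap\Eff_i$ and outputs a \emph{table}
  \[
  \tau^i_t\colon\{1,\dots,B\}\times2^{L_i}\to C_i\times\{1,\dots,B\}.
  \]
  The commands $c^i_t$ are defined with the help of a register $h^i$, by
  $h^i_0=1$ and $(c^i_t,h^i_{t+1})=\tau^i_t(h^i_t,v_t\cap L_i)$.
\end{itemize}
A play is \emph{legal} if $(s_t,c_t,v_t)_{t\ge0}$ is a run in which lazy wires
go on only at gates. A play is winning if it has infinitely many gates and,
in case it is legal, its trace belongs to the goal.
\end{defi}

The winning condition is $\omega$-regular, since an automaton can store the
registers. If the architecture is ordered, the game is hierarchical. The
algorithm builds this game and applies Theorem~\ref{thm-hier}.

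\subsection{Formal Properties of the Algorithm}

\begin{lem}[Soundness]
\label{lem-sound}
Finite-state winning strategies for the derived game yield a solution of the
instance.
\end{lem}

\begin{proof}
Each module runs its own copy of the strategy of process $0$. This strategy
has no input, so all modules compute the same gates. A module treats a lazy
wire as off until the first gate at or after its delivery. On the inputs
filtered in this way, a closed-loop module follows the strategy of its
process. An open-loop module computes the tables of its process, and applies
them to its register and its filtered lazy wires. All these machines are
finite.

Consider a run of the modules, and move every delivery time to the first gate
at or after it. Such a gate exists, because there are infinitely many. The
result is again a run with the same trace, because enabling sets of lazy
wires are closed under transitions. It is a legal play of the winning
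strategies, so the trace belongs to the goal.
\end{proof}

\begin{lem}[Completeness]
\label{lem-complete}
If the instance has a solution, the processes win the derived game.
\end{lem}

\begin{proof}
Let $f_1,\dots,f_n$ be a solution whose machines have at most $N$ states, and
let $p=N!$. Process $0$ makes the multiples of $p$ the gates. The process of
a closed-loop module $i$ follows $f_i$.

Let module $i$ be open-loop. Its process sees the maximal wires of the
module, so at step $t$ it can compute the set $X_t$ of pairs in
Lemma~\ref{lem-bounded}. It numbers $X_t$ from $1$ in a fixed order. The set
$X_0$ has a single element. After seeing the maximal wires of step $t$, the
process also knows $X_{t+1}$.

Take $(q,Y)\in X_t$ and $Y\subseteq Y'\subseteq L_i$, where $Y'=Y$ unless $t$
is a gate. Let $f_i$, in state $q$, read $Y'$ and the current maximal wires.
It outputs some $c$ and moves to some $q'$, and $(q',Y')\in X_{t+1}$. The
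table $\tau^i_t$ sends the number of $(q,Y)$ and the set $Y'$ to the command
$c$ and the number of $(q',Y')$. Its other entries are arbitrary. If a maximal
wire ever goes off, the play is not legal, and the tables are arbitrary from
then on.

In a legal play, the input of module $i$ is $p$-aligned. By induction on $t$,
the register holds the number of the actual pair, and $c^i_t$ is the output of
$f_i$. The play is thus a run of the solution, and its trace belongs to the
goal.
\end{proof}

\begin{thm}
\label{thm-ordered}
There is an algorithm that, given an ordered architecture and an instance,
decides whether a solution exists and computes one if it does.
\end{thm}

\begin{proof}
Combine Lemmas~\ref{lem-sound} and~\ref{lem-complete} with
Theorem~\ref{thm-hier}.
\end{proof}

For a fixed wiring of lazy alarms, the problem has the same complexity as
finding a single open-loop plan.

\begin{cor}
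Fix an architecture in which every wire is lazy. If the plant is given
explicitly, and the goal by a nondeterministic B\"uchi automaton for its
complement, then the synthesis problem is \textsc{PSpace}-complete.
\end{cor}

\begin{proof}
No process of the derived game sees anything, so a tuple of strategies is one
infinite word of outputs. Since $B$ and $n$ are constants, its alphabet has
polynomial size. A B\"uchi automaton of polynomial size accepts the losing
words: it guesses either that the gates stop, or a legal play whose trace
violates the goal. A solution exists iff this automaton is not universal.
Non-universality of B\"uchi automata is
\textsc{PSpace}-complete~\cite{SVW87}. Hardness follows by taking a one-state
plant that enables no wire.
\end{proof}

\section{Undecidability for the Other Architectures}
\label{sec-undec}

Both reductions in this section use the same plant, which ignores the
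commands. It has two fault flags $\varphi_1,\varphi_2$, each of which may
become true at any step, or never, and then stays true. It also has a bit $r$
that takes an arbitrary value at each step. For $i=1,2$, there is a wire
$u_i$, enabled when $\varphi_i$ holds, that is read by module $i$ and not by
module $3-i$. Wires that we do not mention are never enabled, and the other
modules have a single command. We fix a machine $M$ and the objects of
Lemma~\ref{lem-graph}.

\subsection{Two Private Wires without Delay}

The first reduction is that of Pnueli and Rosner~\cite{PR90}. We include it
to show that it needs only permanent wires and finite-state modules.

\begin{lem}
\label{lem-timed}
If neither $u_1$ nor $u_2$ is lazy, the synthesis problem is undecidable.
\end{lem}

\begin{proof}
The commands are the letters of $\Gamma\cup\{\#\}$. The \emph{text} of module
$i$ is its output from the step at which $\varphi_i$ becomes true. The goal
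has three parts.
\begin{enumerate}
\item[(a)] Every text has the form $x_0\#x_1\#\cdots$, with $x_0\in\Init$ and
  with some $x_j\in\Halt$.
\item[(b)] If the two texts start at the same step, they are equal.
\item[(c)] Suppose that the text of module~2 starts just after the first $\#$
  in the text of module~1. Then, from that step on, the modules output $\#$
  simultaneously. Each word of module~2 has an edge to the simultaneous word
  of module~1, or equals it and belongs to $\Halt$.
\end{enumerate}
If $M$ halts, both modules can use the text
$z_0\#\cdots z_{m-2}\#(z_{m-1}\#)^\omega$.

Conversely, take a solution. The text of each module depends only on its own
starting step $s$, and by~(b) it is the same for both. Write it as
$x^s_0\#x^s_1\#\cdots$, and let $s'=s+|x^s_0|+1$. By~(c), $x^s_{j+1}$ is equal
to $x^{s'}_j$ or is its successor. By induction on $j$, every $x^s_j$ is
reachable from $\Init$. By~(a), $M$ halts.
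\end{proof}

\begin{rem}
The same proof shows that Theorem~\ref{thm-ordered} needs modules that can
count clock ticks before an alarm arrives. Let $u_1,u_2$ be lazy, and admit
only modules that stay in their initial state while their wire is off. Add a
blank command, let a text start at the first non-blank command, and require
that it starts iff the fault occurs. Such a module starts a fixed text a fixed
number of steps after the delivery. Every offset between the two texts then
occurs, and the argument applies.
\end{rem}

\subsection{A Shared Recurrent Wire}

\begin{lem}
\label{lem-shared}
If modules 1 and 2 also read a common recurrent wire, the synthesis problem
is undecidable, whatever the kinds of $u_1$ and $u_2$.
\end{lem}

The common wire carries the bit $r$. Let $E^\circ$ be $E$ together with all
edges from a word of $\Halt$ to a word of $\Init$ of the same length. Since
$E$ is acyclic, $E^\circ$ has a cycle iff $M$ halts.

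Intuitively, each module must join a protocol after its fault, at a time of
its own choosing. The two modules must then keep showing which of them joined
first. Finite-state modules cannot do this for all joining times, so they need
to quit. Quitting is allowed only to a module whose displayed word follows
that of the other module in $E^\circ$.

\paragraph{The goal.}
A command has a field $\mathit{name}\in\Gamma$ and five Boolean fields
$\mathit{end}$, $\mathit{join}$, $\mathit{rank}$, $\mathit{bit}$ and
$\mathit{quit}$. The first requirement is:
\begin{enumerate}
\item[(G1)] The $\mathit{end}$ fields of the two modules agree at every step,
  and equal $1$ infinitely often.
\end{enumerate}
Each step with $\mathit{end}=1$ closes a \emph{phase}. Phases are grouped in
consecutive pairs, called \emph{rounds}. A round consists of a \emph{display
phase} followed by a \emph{selection phase}. We use the following terms.
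\begin{itemize}
\item A module \emph{joins} in the first round at whose first step it outputs
  $\mathit{join}=1$.
\item The \emph{rank} and the \emph{name} of a module in a round are the words
  that it outputs in these two fields during the display phase.
\item The value of $r$ at the first step of the selection phase \emph{selects}
  module~1 if it is $0$, and module~2 if it is $1$. The selected module is
  \emph{echoed} if, at every later step of the phase, $r$ equals the
  $\mathit{bit}$ that this module output at the preceding step.
\item A module \emph{quits} in a round if it has joined in that round or
  earlier, is not selected, and outputs $\mathit{quit}=1$ at the last step of
  the round.
\item A round is \emph{contested} if both modules have joined in that round or
  earlier, and neither has quit in an earlier round.
\end{itemize}
The other requirements are:
\begin{enumerate}
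\item[(G2)] If $\varphi_i$ ever holds, module $i$ joins. If it joins,
  $\varphi_i$ holds at the first step of the round in which it does so.
\item[(G3)] In a contested round, if one module joined in an earlier round
  than the other, its rank is lexicographically smaller.
\item[(G4)] In a contested round, if the selected module is echoed and the
  other module quits, then $E^\circ$ has an edge from the name of the selected
  module to the name of the other.
\end{enumerate}
Ranks and names are compared while they are being output, and only the
outcome has to be stored. Hence the conjunction of (G1)--(G4) is
$\omega$-regular. Lemma~\ref{lem-shared} follows from the next two lemmas.

\begin{lem}
If $M$ halts, this instance has a solution.
\end{lem}

\begin{proof}
Take a cycle $z_0\to\dots\to z_{m-1}\to z_0$ of $E^\circ$ on words of a length
$\ell$ with $2m\le2^{\ell-1}$. Every phase will have $\ell$ steps, which
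gives~(G1).

Both modules maintain the same list of \emph{groups}, computed from the values
of $r$ alone. Each group has a \emph{side}, 1 or 2, and the sides alternate
along the list. Positions are numbered from $0$. Initially there is one group,
of side~1. A module that has joined and has not quit belongs to a group of its
own side, and stores the position of that group. A round proceeds as follows.
\begin{enumerate}
\item A new group is appended, with the side opposite to that of the last
  group. If $u_i$ is on at the first step and module $i$ has not yet joined, it
  joins now, and enters the last group of side $i$.
\item In the display phase, a module at position $h$ outputs the name
  $z_{\lfloor h/2\rfloor}$. Its rank is $h$, written with $\ell$ binary digits,
  the most significant first.
\item In the first $\ell-1$ steps of the selection phase, it writes $h$ in
  binary in the field $\mathit{bit}$.
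\item If the list has fewer than $2m$ groups, no module quits. Otherwise, let
  $i$ be the selected module, and let $h'$ be the number spelled by $r$ in the
  last $\ell-1$ steps. If $h'$ is the position of a group of side $i$, remove
  the group of the other side whose name follows $z_{\lfloor h'/2\rfloor}$ on
  the cycle. If not, remove the first group of the other side. A module quits
  iff its group is removed. If the removed group had two neighbours, they are
  merged into one group.
\end{enumerate}
Between rounds, the list has at least one and at most $2m-1$ groups, and its
sides alternate. The modules are therefore finite-state. When the list has
$2m$ groups, each $z_a$ is the name of a group of each side, so step~4 is well
defined.

Step~1 gives~(G2), for any finite delay of $u_i$. For~(G3), suppose that module
$i$ is already in a group when module $j$ joins. Module $j$ enters either the
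new group or the one just before it. Module $i$ is in an old group of the other
side, which in both cases comes earlier. Removals and merges preserve the
relative order of the remaining groups. So, until one of the modules quits,
module $i$ has the smaller position. For~(G4), if the selected module is echoed,
then $h'$ is its position. The other module quits only if its name is the next
one on the cycle.
\end{proof}

\begin{lem}
If $M$ does not halt, this instance has no solution.
\end{lem}

\begin{proof}
The graph $E^\circ$ is acyclic. Suppose that $f_1,f_2$ is a solution. Given a
sequence $\rho$ of values of $r$, a \emph{copy} of module $i$ is the execution
of $f_i$ on $\rho$ in which $u_i$ goes on at a specified step. Any copy of
module~1 and any copy of module~2 together form a run: let each fault occur at
the specified step, and deliver it at once. Every such pair therefore satisfies
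(G1)--(G4). By~(G1), all copies on $\rho$ have the same phases, and every phase
ends, however $\rho$ is continued.

We construct $\rho$ round by round, together with a list of copies
$X_1,X_2,\ldots$ that belong alternately to modules 1 and 2. We ensure that
none of them ever quits.

At the start of a round, check whether all copies in the list have joined. If
so, append a copy of the next module whose wire goes on at the first step of
this round. By~(G2), it has not joined in an earlier round. Put $r=0$
throughout the display phase. Call a copy in the list \emph{active} if it has
joined in this round or earlier. If no copy is active, put $r=0$ for the rest
of the round.

Otherwise, consider the names of the active copies. They form a finite set,
and $E^\circ$ is acyclic. So some active copy $X$ has a name with no edge to
any name in the set. Choose $r$ so that the module of $X$ is selected and $X$
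is echoed until the phase ends. Copies of that module do not quit, because it
is selected. Let $Y$ be an active copy of the other module. In the run formed
by $X$ and $Y$, the round is contested and the selected module is echoed. There
is no edge from the name of $X$ to that of $Y$, so by~(G4) $Y$ does not quit.

This defines an infinite sequence $\rho$. By~(G2), every appended copy
eventually joins. Hence the list is infinite, and $X_{j+1}$ joins in a later
round than $X_j$.

Let $N$ be the number of states of $f_1$, and take a round that begins after
$X_1,\dots,X_{2N+1}$ have joined. It is contested for each pair
$X_j,X_{j+1}$ with $j\le2N$. By~(G3), the ranks of these copies increase
strictly. The $N+1$ copies $X_1,X_3,\dots,X_{2N+1}$ of module~1 read the same
inputs during the display phase, and produce pairwise different outputs. They
must begin the phase in pairwise different states, which is impossible.
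\end{proof}

\subsection{Proof of the Criterion}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Theorem~\ref{thm-ordered} covers ordered architectures. Otherwise, after
renumbering, there are wires $u_1\in\Eff_1\setminus\Eff_2$ and
$u_2\in\Eff_2\setminus\Eff_1$.

If each of the two modules reads a non-lazy wire that the other does not read,
apply Lemma~\ref{lem-timed} to those wires. If not, assume by symmetry that
module~1 reads every non-lazy wire of module~2. Non-lazy inputs are always
effective, so $u_2$ must be lazy. Since $u_2$ is effective for module~2, that
module reads a recurrent wire. Module~1 reads this wire too. Both modules are
thus closed-loop, and their effective inputs are all their inputs. In
particular, module $3-i$ does not read $u_i$, and Lemma~\ref{lem-shared}
applies.
\end{proof}

\section{Synthesis of the Alarm Interface}
\label{sec-interface}

So far the alarms were given. We now ask whether any finite set of permanent
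alarms is enough.

\begin{defi}[Interface Problem]
An instance for $n$ modules consists of a plant, a goal and an observation map
$\obs\colon S\to\Sigma$, with $\Sigma$ finite. A \emph{design with $k$ alarms}
consists of:
\begin{itemize}
\item $k$ permanent alarms, each wired to one module;
\item finite-state modules that read only their alarms;
\item a finite-state diagnoser that reads $(\obs(s_t),c_t)$ at step $t$ and may
  then raise alarms.
\end{itemize}
A lazy alarm raised at step $t$ is delivered at an arbitrary later step. The
\emph{interface problem} asks whether, for some $k$, there is a design all of
whose traces belong to the goal.
\end{defi}

The condition of an alarm may here be any regular property of the observed
history. For a given $k$, the question is decidable by
Theorem~\ref{thm-ordered}. Treat the diagnoser as the only closed-loop module.
Let the plant latch its alarms, and show it the last observation and command on
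recurrent wires. This adds one step of delay, which does not matter because the
modules can postpone their alarms. The difficulty is that $k$ is unknown.

For the decidability proofs, we fix a complete deterministic parity automaton
over $\Sigma\times C$, with states $Q$. It accepts a word iff every trace with
those observations and commands belongs to the goal. A design is correct iff
the automaton accepts every word that the design produces, for arbitrary
observations and delivery times. For $X\subseteq Q$ and $u\in C^*$, let
$X\cdot u$ be the set of states reachable from $X$ with commands $u$ and
arbitrary observations. A \emph{plan} is a word $\pi=\pi_0\pi_1\cdots$ over $C$.
A \emph{$\pi$-path} is the sequence of states $q_0q_1\cdots$ that the automaton
visits on a word with commands $\pi$.

\subsection{One Recovery Module}

\begin{thm}
\label{thm-one}
The interface problem for one module and lazy alarms is decidable.
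\end{thm}

\begin{proof}
Call $X\subseteq Q$ \emph{$k$-solvable} if there are one module with $k$ alarms
and, for each $q\in X$, a diagnoser, such that all words they produce are
accepted from $q$. We compute the sets that are $k$-solvable for some $k$.

Let $\XX$ be a family of subsets of $Q$, and let $\pi$ be a plan. A pair
$(t,q)\in\Nat\times Q$ is an \emph{exit} if, for infinitely many $t'\ge t$,
there is a command $c\ne\pi_{t'}$ with
\[
\{q\}\cdot\pi_t\cdots\pi_{t'-1}\,c\ \in\ \XX .
\]
Let $\Phi(\XX)$ be the family of sets $X$ for which there is a plan $\pi$ such
that every $\pi$-path from $X$ is accepting or contains an exit $(t,q_t)$. This
condition on $\pi$ is definable in MSO. Hence $\Phi(\XX)$ is computable, and
$\pi$ can be taken ultimately periodic. The operator $\Phi$ is monotone. So the
families $\XX_{-1}=\emptyset$ and $\XX_k=\Phi(\XX_{k-1})$ increase and
stabilize. We show that their union consists of exactly the solvable sets. The
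algorithm then tests whether it contains the singleton of the initial state.

\medskip\noindent\emph{Every $k$-solvable set $X$ belongs to $\XX_k$.}
We use induction on $k$. Let $\pi$ be the output of the module when nothing is
delivered. Take a rejecting $\pi$-path $q_0q_1\cdots$ from $X$, on observations
$o$. Let $Y$ be the set of alarms that the diagnoser for $q_0$ raises on
$(o,\pi)$. They are all raised before some step $t$. We claim that $(t,q_t)$ is
an exit for $\XX_{k-1}$.

Choose any step $\theta\ge t$. Deliver all of $Y$ at $\theta$, and nothing else.
If the module followed $\pi$ forever, the design would produce the rejected word
$(o,\pi)$. So the module deviates from $\pi$ at a first step $t'\ge\theta$, with
a command $c$. In particular $Y\ne\emptyset$, and if $k=0$ there is no rejecting
path at all.

Let $X'=\{q_t\}\cdot\pi_t\cdots\pi_{t'-1}\,c$. Each $q'\in X'$ is reached on
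observations that agree with $o$ before step $t$. On these observations the same
deliveries are possible up to step $t'$, with any further alarms left pending.
The module reads only its alarms, so its state after step $t'$ is the same for
all $q'$. Restart it from that state, with the alarms in $Y$ fixed to on. For
each $q'$, restart the diagnoser from its corresponding state, and let it raise
the pending alarms at once. Every word produced from $q'$ continues a word of the
original design, and is therefore accepted. Thus $X'$ is $(k-1)$-solvable, and
$X'\in\XX_{k-1}$ by induction. Since $\theta$ was arbitrary, the claim follows.

\medskip\noindent\emph{Every $X\in\XX_j$ is solvable.}
We use induction on $j$. Take a witnessing plan $\pi=uv^\omega$. Whether $(t,q)$
is an exit depends only on $q$ and on the position of step $t$ in the lasso $uv$.
The module follows $\pi$, and the diagnoser tracks the automaton. If no exit
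occurs, no alarm is raised and the word is accepted.

Otherwise, let $(t,q)$ be the first exit, and put
$Z_{t'}=\{q\}\cdot\pi_t\cdots\pi_{t'-1}$. The pair formed by the lasso position
of $t'$ and the set $Z_{t'}$ evolves by a fixed map on a finite set, say of size
$N$. For $t'\ge t+N$, it depends only on its value at $t$ and on $t'-t$ modulo
$N!$. The diagnoser raises an alarm named by $q$, the lasso position of $t$, and
$t$ modulo $N!$. There are finitely many such names.

When the alarm arrives, the module continues with $\pi$ for $N$ steps. From then
on it knows $Z_{t'}$, by counting the clock modulo $N!$. It waits for a step $t'$
with a command $c\ne\pi_{t'}$ such that $X'=Z_{t'}\cdot c$ belongs to
$\XX_{j-1}$. Such a step exists because $(t,q)$ is an exit. The module outputs
$c$, and continues as the module for $X'$ given by induction, with fresh alarms.
The diagnoser also tracks $Z_{t'}$, and it sees the deviation. It therefore knows
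$X'$ and the current state $q'\in X'$, and continues as the corresponding
diagnoser. The resulting design is finite and correct.
\end{proof}

\subsection{Several Recovery Modules}

\begin{thm}
\label{thm-two}
The interface problem for two modules and lazy alarms is undecidable, even if the
diagnoser observes the state of the plant.
\end{thm}

\begin{proof}
The plant has one permanent fault flag, which may become true at any step or
never. The commands are the letters of $\Gamma\cup\{\#\}$. With the graph of
Lemma~\ref{lem-graph}, the goal is the following.
\begin{enumerate}
\item[(a)] The modules output $\#$ at the same steps, and infinitely often. This
  divides time into blocks, in each of which each module displays a word.
\item[(b)] The two words of each block are equal, or joined by an edge of $E$ in
  one direction or the other.
\item[(c)] If the fault never occurs, all displayed words belong to $\Init$. If
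  it occurs, some displayed word belongs to $\Halt$.
\end{enumerate}

Suppose that $M$ halts, with path $z_0\to\dots\to z_{m-1}$. Both modules initially
repeat $z_0$. For $1\le j<m$, alarm $a_j$ goes to module~1 if $j$ is odd and to
module~2 if $j$ is even. It tells the module to display $z_j$ from the next block
on. The diagnoser raises $a_1$ when it sees the fault, and raises $a_{j+1}$ after
it has seen $z_j$ displayed. After $j\ge1$ changes, the displayed words are
$z_{j-1}$ and $z_j$. This design is correct.

Conversely, take a correct design, and a faulty run in which a word of $\Halt$ is
displayed in a block that ends at step $t$. If some alarm is delivered by step
$t$, choose a last such delivery, say at step $\theta$. Postpone it beyond $t$,
keep the other deliveries up to $\theta$, and deliver all remaining alarms after
$t$. This gives a run, because nothing has changed before $\theta$.

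Only one module is affected up to step $t$. The other displays the same word in
the same block. By~(a) and~(b), the words of that block in the two runs lie in the
same connected component of the undirected graph of $E$. Repeating this, we reach
a run with no delivery by step $t$. Up to step $t$, its commands are those of a
fault-free run with no delivery by step $t$. By~(c), its words belong to $\Init$.
Hence $\Init$ is connected to $\Halt$, and $M$ halts.
\end{proof}

Since the problem is decidable for each $k$, no computable function of the
instance bounds the number of lazy alarms that two modules may need. The
difficulty disappears if alarms are delivered without slack, as maximal alarms are.

\begin{prop}
\label{prop-immediate}
If an alarm raised at step $t$ is delivered at step $t+1$, the interface problem is
decidable for any number of modules.
\end{prop}

\begin{proof}
The diagnoser can raise a copy of each alarm for every module, so we may treat the
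modules as one. Let $Q_{-1}=\emptyset$. Let $Q_k$ be the set of states $q$ with a
plan $\pi$ such that every $\pi$-path from $q$ is accepting or visits $Q_{k-1}$.
As before, these sets are computable and stabilize, and the plans can be taken
ultimately periodic.

Suppose that a design with $k$ alarms is correct from $q$, and let $\pi$ be its
output without alarms. On a rejecting $\pi$-path, the diagnoser must raise an alarm
at some first step $t$. From $q_{t+1}$, the rest of the design is correct and has
fewer alarms. By induction $q_{t+1}\in Q_{k-1}$, so $q\in Q_k$.

Conversely, from $q\in Q_k\setminus Q_{k-1}$ the module follows the witnessing plan.
At the first step that leads to a state $q'\in Q_{k-1}$, the diagnoser raises an
alarm named $q'$. Both then continue with a design for $q'$ that uses fresh alarms.
\end{proof}

\section{Related Work}
\label{sec-related}

\subsection{FDI and Recovery}

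The alarm patterns, maximality and the synthesis of diagnosers are due
to~\cite{BCGT15}. Later work treats diagnosability under fairness~\cite{BBC22} and
model checking of epistemic logic with metric delays~\cite{BFNZ26}. These papers
concern what a diagnoser can know and announce. We take their notion of alarm as an
interface, and study what can be synthesized on its other side. Decentralized control
is undecidable when controllers with their own observations communicate with
unbounded delay~\cite{Tri04}. Yin~\cite{Yin26} proves undecidability of decentralized
diagnosis with finite alphabets of local decisions. In those problems, several
components with incomparable streams of observations must be synthesized. In
Theorem~\ref{thm-ordered}, such components may be present as diagnosers, but their
alarm conditions are given.

\subsection{Distributed Synthesis}

Pnueli and Rosner~\cite{PR90} proved that distributed synthesis is undecidable, and
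that it is decidable for pipelines. Kupferman and Vardi~\cite{KV01} extended the
positive result, and Finkbeiner and Schewe~\cite{FS05} identified information forks
as the exact obstruction. When no wire is lazy, Theorem~\ref{thm-main} gives the
boundary expected from this work. Our contribution is the treatment of lazy wires,
in Theorem~\ref{thm-ordered} and Lemma~\ref{lem-shared}.

Other decidable classes rely on a flow of information between the processes.
Examples are broadcast environments~\cite{MW05} and games in which a hierarchy of
information is restored repeatedly~\cite{BMB18}. Bollig et al.~\cite{BBF26}
characterize decidability for two processes in terms of the message adversary that
controls their links. In our decidable architectures, two modules may remain ignorant
of each other's alarms forever.

\subsection{Delays and Clocks}

The closest idea that we know is that of Gastin and Sznajder~\cite{GS13}. They obtain
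decidability for asynchronous processes by restricting specifications so that
responses can be delayed. Their result is for strongly connected architectures, where
the processes can pool their information. Our modules need no channels, but they share
a clock and receive finitely many lazy signals. Under a fully asynchronous scheduler
and unrestricted specifications, synthesis of two processes is
undecidable~\cite{SF06}.

Acting only at agreed instants is a principle of time-triggered design~\cite{KB03}.
Lemmas~\ref{lem-bounded} and~\ref{lem-complete} show that, for lazy alarms, it loses
no solvable instance and bounds the private information of open-loop modules. The
chain of runs in Theorem~\ref{thm-two} is the coordinated-attack
argument~\cite{HM90}. Berwanger and van den Bogaard~\cite{BB15} also use chains of
indistinguishable plays to encode computations.

\section{Conclusions and Future Work}
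\label{sec-conclusions}

We have characterized the architectures for which finite-state recovery modules with
a common clock can be synthesized from an alarm specification. The choice of pattern
matters. Lazy alarms can be distributed freely among open-loop modules, while all
other inputs must be nested. We have also shown that, for a central diagnoser that
sees the commands, the existence of a finite interface of lazy alarms is decidable for
one module and undecidable for two.

We do not know the boundary for modules with infinite memory. Both
Lemma~\ref{lem-bounded} and Lemma~\ref{lem-shared} use finiteness. Indeed, modules with
unbounded memory can always meet (G1)--(G4), by using growing phases, displaying their
joining round as their rank, and never quitting. Two further questions are the exact
complexity of synthesis for a general ordered architecture, and the effect of a bounded
drift between the clocks of the modules.

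\end{document}
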